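# Age of Information at All Distortion Levels: Feasible Age Profiles and the Price of Serving Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a provider that samples a source and refines the samples on one preemptive unit-speed processor. A sample processed for time $c$ has distortion $D(c)$, intermediate results are delivered at once, and work on one sample does not help another. For a single distortion level, the least average age is $3c/2$. We ask which age profiles $\Delta(c)$ can be guaranteed at all levels together. For every profile, the integral $S=\int dc/\Delta(c)$ decides feasibility up to a constant factor. When the target ages are large compared with the processing times, we find asymptotically exact conditions. For convex profiles, the threshold on $S$ is $\ln 2$ for the maximum age and $4\ln^2 2$ for the average age. For the maximum age and arbitrary profiles, the condition is a one-dimensional recursion. The least $K$ for which every level $c\in[1,L]$ has age at most $Kc$ is $\log_2L+\ln\ln L+O(1)$ for the maximum age and $(1+o(1))\ln L/(4\ln^22)$ for the average age. If only $m$ unfinished samples can be stored, these values become $L^{1/m}$ and $L^{1/(2^{m+1}-2)}$, up to a factor $O(\ln L)$.

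## I. Introduction

Age of information measures how fresh a receiver's knowledge of a source is [1], [2]. When updates must be computed, freshness competes with accuracy. Bastopcu and Ulukus [3] modeled this by letting the distortion of an update decrease with its processing time. They found age-optimal schedules under constant and age-dependent distortion constraints. Varying the constant constraint traces an age–distortion curve, and each point of the curve has its own schedule.

A provider may have to serve many points of this curve at once. A collision alarm needs a coarse result quickly, while a map needs a fine result from the same sensor and can wait. A single receiver may also tolerate a distortion that changes with its situation, as argued in [3]. The provider then has to keep a fresh update available at every distortion level.

These demands are coupled in two ways. They compete for one processor. They also share work, since a sample passes through every coarse level on its way to a fine one. The sampling times of the different levels are therefore nested.

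In this paper, we characterize the profiles $\Delta(c)$ for which the age at each processing level $c$ can be kept at most $\Delta(c)$. We assume that processing can be suspended and resumed, that intermediate results are available, and that samples do not share work. Let $S=\int dc/\Delta(c)$ and $\delta=\sup_c c/\Delta(c)$, with $\delta<1$. Our results are as follows.

| | Maximum age | Average age |
|---|---|---|
| Necessary, any profile | $S\le1$ | $S\le2$ |
| Sufficient, any profile | $S\le\max\{\frac12,(1-\sqrt\delta)^2\}\ln2$ | $S\le4\max\{\frac13,(1-\sqrt\delta)^2\}\ln^22$ |
| Necessary, convex profile | $S\le(1+\delta)\ln2$ | $S\le4\ln^22+4\delta$ |
| Least $K$ with age $\le Kc$ on $[1,L]$ | $\log_2L+\ln\ln L+O(1)$ | $\frac{\ln L}{4\ln^22}+O(\sqrt{\ln L})$ |
| The same with $m$ stored samples | $\Theta(\ln L+L^{1/m})$ | $L^{1/(2^{m+1}-2)}$, up to a factor $O(\ln L)$ |

For the maximum age, we also give a criterion that becomes exact as $\delta\to0$ for all profiles, convex or not.

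Thus, no policy stays within a fixed factor of the whole age–distortion curve as the range $L$ grows. The unavoidable loss is logarithmic. Policies that handle one sample at a time, as in [3], lose a factor of order at least $\sqrt L$ in average age.

### A. Related Work

Age and quality are optimized jointly in [3]–[6], and schedules that mix update lengths are studied in [7]. These works follow one age per source or one combined cost. We follow a separate age for each distortion level of the same source.

Age limits for separate sources are well studied. The rule that period plus response time must fit within the limit is standard in real-time databases [8]. For unit-length updates, a load of $\ln2$ is sufficient [9], and the sharp threshold is $5/6$ [10]. In our problem, nesting makes $\ln2$ asymptotically necessary as well, for every convex profile.

Our periodic policies use Roundy's power-of-two rounding from lot sizing [11], in the randomized form of Teo and Bertsimas [12]. The constant $1/\ln2$ for the largest gap of nested point sets is due to de Bruijn and Erdős [13], and a related constant governs online backups [14]. Dyadic schedules with a logarithmic overhead appear in universal restart strategies [15], and minimization recurrences in [16]. What we add are the converses over all sampling and processing policies, the effect of processing delay, which produces the $\ln\ln L$ term, and the dependence on memory.

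## II. System Model and Problem Formulation

The provider takes samples at times $u>0$ of its choice, finitely many in any bounded interval. We identify a sample with its time. Let $w_u(t)$ be the processing that sample $u$ has received by time $t$. It is nondecreasing in $t$ and zero for $t\le u$. The processor performs at most $t-s$ units of work during $[s,t]$, and therefore

$$\sum_{u\in[s,t]}w_u(t)\le t-s. \tag{1}$$

At time $t$, the receivers have sample $u$ with distortion $D(w_u(t))$, where $D$ is strictly decreasing. As in [3], transmission takes no time. A distortion of at most $D(c)$ means $w_u(t)\ge c$, and we then say that $u$ has reached *level* $c$. Our results therefore hold for every such $D$.

The age at level $c$ is $a_c(t)=t-\max\{u:w_u(t)\ge c\}$, where $\max\emptyset=0$. It is nondecreasing in $c$. The maximum and average ages are

$$\hat a(c)=\sup_ta_c(t),\qquad \bar a(c)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[a_c(t)]\,dt .$$

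Policies may be randomized. Bounds on the maximum age must hold on every realization, so randomization matters only for the average age.

A sample needs time $c$ to reach level $c$, and such samples can be produced at rate at most $1/c$. Hence $\hat a(c)\ge2c$ and $\bar a(c)\ge3c/2$. For a single level, the back-to-back policy of [3] attains both bounds.

An *age profile* is a nondecreasing, left-continuous function $\Delta:(0,L]\to(0,\infty)$ with $\Delta(0^+)>0$. It is *max-feasible* if one policy has $\hat a(c)\le\Delta(c)$ for all $c$, and *average-feasible* if one policy has $\bar a(c)\le\Delta(c)$ for all $c$. Our problem is to determine the feasible profiles. We define

$$S=\int_0^L\frac{dc}{\Delta(c)},\qquad \delta=\sup_c\frac{c}{\Delta(c)},\qquad g(x)=\sup\{c:\Delta(c)<x\},$$

with $\sup\emptyset=0$. Then $g(x)\le\delta x$ and $S=\int_0^\infty g(x)x^{-2}dx$. By left-continuity, $\Delta(g(x))\le x$ whenever $g(x)>0$.

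A policy with $\hat a\le\Delta$ has the following window property.

**(W)** *Every interval $(s,t)$ with $s\ge0$ and $g(t-s)>0$ contains a sample $u$ with $w_u(t)\ge g(t-s)$.*

Indeed, $a_c(t)<t-s$ for every $c$ with $\Delta(c)<t-s$, and the interval has finitely many samples. Property (W) is an age-dependent distortion constraint: some update younger than $x$ must have distortion at most $D(g(x))$. In [3], the constraint applies to each requested update. Here, it applies to the information held at every instant.

## III. Arbitrary Age Profiles

### A. A Kraft-Type Inequality

We begin with a necessary condition.

**Lemma 1.** *A max-feasible profile has $S\le1$. An average-feasible profile has $S\le2$.*

**Proof:** Fix $T$. The $N_c$ samples with $w_u(T)\ge c$ cut $(0,T)$ into $N_c+1$ intervals, which we call the level-$c$ gaps. We write $G$ for their lengths. Within a gap, $a_c$ is at least the time since the gap began. Together with (1), this gives

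$$\int_0^LN_c\,dc\le T,\qquad \int_0^Ta_c(t)\,dt\ge\frac12\sum G^2\ge\frac{T^2}{2(N_c+1)}. \tag{2}$$

If $\hat a\le\Delta$, every gap has length at most $\Delta(c)$, so $\liminf N_c/T\ge1/\Delta(c)$. If $\bar a\le\Delta$, Jensen's inequality gives $\liminf\mathbb E[N_c]/T\ge1/(2\Delta(c))$. Fatou's lemma, applied to the first inequality in (2), completes the proof. ∎

Next, we describe the *nested periodic policy*. Let $p(c)>0$ be a nondecreasing, left-continuous function with finitely many values, whose ratios are powers of two. The provider samples at the multiples of $p(0^+)$. It gives sample $u$ the target

$$\ell(u)=\max\{c: u\text{ is a multiple of }p(c)\},$$

and it always processes the newest sample that has not reached its target. We call this rule LCFS. The load of the levels up to $c$ is $\rho(c)=\int_0^c dc'/p(c')$.

**Lemma 2.** *If the total load is at most one, every positive multiple $u$ of $p(c)$ reaches level $c$ by time $u+d(c)$, where*

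$$d(c)=\min\left\{p(c),\ \frac{c}{1-\rho(c)}\right\}.$$

*Consequently, $\hat a(c)\le p(c)+d(c)$ and $\bar a(c)\le p(c)/2+d(c)$.*

**Proof:** For $0<d\le p(c)$, the targets of the samples in $(u,u+d)$ add up to $\int_0^c(\lceil d/p(c')\rceil-1)\,dc'$. This is at most $d\rho(c)$, and it equals $d\rho(c)-c$ when $d=p(c)$. Until $u$ reaches its target, the processor works only on $u$ and on later samples. Thus, for $d=d(c)$, at least $c$ units of time are left for $u$. ∎

We now show that a small value of $S$ is sufficient.

**Theorem 1.** *Let $\delta<1$. The profile is max-feasible if $S\le\max\{\frac12,(1-\sqrt\delta)^2\}\ln2$. It is average-feasible if $S\le4\max\{\frac13,(1-\sqrt\delta)^2\}\ln^22$.*

**Proof:** Let $\pi_\theta(c)$ be the largest number $2^{i+\theta}$, $i\in\mathbb Z$, that is strictly below $\Delta(c)$. Let $\rho_\theta=\int_0^Ldc/\pi_\theta(c)$. For $\theta$ uniform on $[0,1)$, the variable $\log_2(\Delta(c)/\pi_\theta(c))$ is uniform on $(0,1]$. Hence

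$$\mathbb E[\pi_\theta(c)]=\frac{\Delta(c)}{2\ln2},\qquad \mathbb E[\rho_\theta]=\frac S{\ln2}.$$

For $0\le\epsilon<1$, the periods $p=\rho_\theta\pi_\theta/(1-\epsilon)$ have total load $1-\epsilon$.

For the maximum age, fix $\theta$ with $\rho_\theta\le S/\ln2$. Then $p(c)\le S\Delta(c)/((1-\epsilon)\ln2)$.

For the average age, draw $\theta$ once, with density proportional to $1/\rho_\theta$. By Jensen's inequality, the mean of $p(c)$ under this density is

$$\frac{\mathbb E[\pi_\theta(c)]}{(1-\epsilon)\,\mathbb E[1/\rho_\theta]}\le\frac{S\Delta(c)}{2(1-\epsilon)\ln^22}.$$

We apply Lemma 2 in two ways. Taking $\epsilon=0$ and $d(c)\le p(c)$ gives the constants $\frac12$ and $\frac13$. Taking $\epsilon=\sqrt\delta$ and $d(c)\le c/\epsilon\le\sqrt\delta\,\Delta(c)$ gives the factor $(1-\sqrt\delta)^2$. ∎

Multiplying $\Delta$ by a constant divides $S$ by that constant. Thus, Lemma 1 and Theorem 1 determine the smallest feasible multiple of any profile within a factor of $2.9$ for the maximum age and $3.2$ for the average age.

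The constants in Lemma 1 cannot be lowered. Suppose that all values of $\Delta$ are powers of two. With $p=(1-\sqrt\delta)\Delta$, Lemma 2 gives max-feasibility for $S\le(1-\sqrt\delta)^2$. Doubling these periods gives average-feasibility for $S\le2(1-\sqrt\delta)^2$.

### B. An Asymptotically Exact Criterion for the Maximum Age

The integral $S$ ignores nesting. The following lemma accounts for it.

**Lemma 3.** *Let $h\ge0$ and $F$ be functions on $(0,X]$. Suppose that $F(x)=0$ when $h(x)=0$, and that otherwise*

$$F(x)\le h(x)+F(y)+F(x-y),\qquad 0<y<x. \tag{3}$$

*Place finitely many points with nonnegative weights in an open interval of length $X$. If every open subinterval of length $x$ with $h(x)>0$ contains a point of weight at least $h(x)$, then the total weight is at least $F(X)$.*

**Proof:** We use induction on the number of points. If $h(X)=0$, there is nothing to prove. Otherwise, cut the interval at a point of weight at least $h(X)$, apply the induction hypothesis to both sides, and use (3). ∎

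A *splitting tree* cuts an interval in two recursively, finitely many times, so that every leaf has a length $y$ with $g(y)=0$. Cutting a node of length $x$ costs $g(x)$. Let $V(x)$ be the infimum of the total cost for an interval of length $x$. Then $V(x)=0$ if $g(x)=0$, and otherwise

$$V(x)=g(x)+\inf_{0<y<x}\{V(y)+V(x-y)\}.$$

We define $\sigma=\sup_{x>0}V(x)/x$.

**Theorem 2.** *Every max-feasible profile has $\sigma\le1$. Every profile with $\sigma\le1-4\sqrt\delta$ is max-feasible.*

**Proof:** For the first claim, apply Lemma 3 on $(0,x)$ with $F=V$, $h=g$ and weights $w_u(x)$. By (W) and (1), $V(x)\le x$.

For the second claim, let $\epsilon=\sqrt\delta$. Since $\sigma>0$, we have $\epsilon<1/4$. Take a tree for the length $X=\Delta(L)$ with cost at most $V(X)+\tau$, where $\tau=\delta\Delta(0^+)$.

We first balance this tree. Among the trees with the same multiset of leaf lengths and no greater cost, choose one that minimizes the sum of the node lengths. Consider a node of length $x$ with children $y\le x-y$, where the longer child is cut into $z\le z'$. If $y<z'$, exchanging these two subtrees shortens one node and changes no other, which contradicts our choice. Hence $y\ge z'$, and so $y\ge x/3$. Now remove all cuts of zero cost. A node whose longer child is a leaf then has two leaves as children, and we move its cut to the midpoint.

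In the resulting tree, every child has at least a third of the length of its parent. Moreover, disjoint subtrees of total length $y$ cost at most $\sigma y+\tau$, since otherwise replacing them would give a cost below $V(X)$.

Tile the time axis with copies of this tree. Take a sample at each cut, with the cost of the cut as its target, and at each boundary between copies, with target $L$. Two consecutive samples with targets at least $c$ enclose a node $I$. Since $g(|I|)<c$, we have $|I|\le\Delta(c)$. Either $I$ is a root or its parent has length at least $\Delta(c)$, so $|I|\ge\Delta(c)/3$.

Let $u$ be the left end of $I$, and let $d=\epsilon\Delta(c)/(1-\epsilon)$, so that $d\le|I|$. Descend from $I$ toward the point $u+d$. The samples in $(u,u+d)$ are those of some disjoint left subtrees within $(u,u+d)$, together with the cuts at their right ends. The cut at the right end of such a subtree of length $y$ costs at most $g(3y)\le3\delta y$. Therefore, the targets in $(u,u+d)$ add up to at most $(\sigma+3\delta)d+\tau$.

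Finally, multiply all sampling times by $1-\epsilon$ and use LCFS. The window after $u$ now has length $\epsilon\Delta(c)$, and the time that it leaves for $u$ is at least

$$(1-\epsilon-\sigma-3\delta)d-\tau\ge3\epsilon(1-\epsilon)d-\tau=3\delta\Delta(c)-\tau\ge c .$$

The gaps are at most $(1-\epsilon)\Delta(c)$ and the delays are at most $\epsilon\Delta(c)$. Thus, $\hat a(c)\le\Delta(c)$. ∎

## IV. Convex Age Profiles

In this section, $\Delta$ is convex. This covers, for example, all profiles $K\max\{c,1\}^\alpha$ with $\alpha\ge1$. We show that the losses caused by rounding in Theorem 1 are asymptotically unavoidable for every such profile.

**Theorem 3.** *Let $\Delta$ be convex. If it is max-feasible, then $S\le(1+\delta)\ln2$. If it is average-feasible, then $S\le4\ln^22+4\delta$.*

Together with Theorem 1, this places the thresholds at $\ln2+O(\sqrt\delta)$ and $4\ln^22+O(\sqrt\delta)$. We prove the two parts in the following subsections.

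Let $x_0=\Delta(0^+)$. The function $g$ vanishes on $(0,x_0]$ and is concave on $(x_0,\infty)$. Hence $\psi(x)=g(x)/x$ is at most $\delta$, and its superlevel sets are intervals.

### A. Maximum Age

**Proof of the first part:** Let $\tilde g(s)=\min\{g(s),g(2s)/2\}$, which is nondecreasing, and let

$$F(x)=\frac x{\ln2}\int_0^x\frac{\tilde g(s)}{s^2}\,ds=\frac1{\ln2}\int\left(\frac xs-1\right)^+d\tilde g(s).$$

The second expression shows that $F$ is convex. For $x/2\le s\le x$, we have $\tilde g(s)/s=\min\{\psi(s),\psi(2s)\}\le\psi(x)$. Therefore,

$$F(x)-F(y)-F(x-y)\le F(x)-2F(x/2)=\frac x{\ln2}\int_{x/2}^x\frac{\tilde g(s)}{s^2}\,ds\le g(x).$$

Lemma 3, (W) and (1) give $F(x)\le x$. Letting $x\to\infty$,

$$\int_0^\infty\min\{\psi(s),\psi(2s)\}\frac{ds}s\le\ln2 .$$

Taking this minimum removes at most $\ln2$ of the measure $ds/s$ from each superlevel set of $\psi$. Since $\psi\le\delta$ and $\int\psi\,ds/s=S$, the left side is at least $S-\delta\ln2$. ∎

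### B. Average Age

Let $\gamma=\sqrt2/\ln2\approx2.04$. For a partition of an interval of length $T$ into gaps $G$, the quantity $\frac1T\sum(G^2/x+x)$ is at least $2$, with equality when all gaps equal $x$. The following lemma shows that nested partitions must average essentially $\gamma$ over any long range of scales.

**Lemma 4.** *Let $\mathcal P(x)$, $x_1\le x\le x_2$, be finite partitions of an interval of length $T$ into subintervals, which coarsen as $x$ increases. Let $Q(x)=\frac1T\sum_{G\in\mathcal P(x)}(G^2/x+x)$. Then*

$$\int_{x_1}^{x_2}(Q(x)-\gamma)\frac{dx}x\ge-3 .$$

**Proof:** Define $j(z)=\gamma\ln z-z+1/z$ for $0<z\le2$, and $j(z)=j(2)=\sqrt2-3/2$ for $z>2$. For $z\le2$,

$$j(z/2)-j(z)=z/2+1/z-\sqrt2\ge0. \tag{4}$$

We need three properties of $j$.

First, $j(2)\le j(z)\le1/z$. The upper bound holds because $\gamma<e$. By (4), it suffices to check the lower bound on $[1,2]$. There, $j$ is concave in $\ln z$, and $j(1)=0>j(2)$.

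Second, $zj(z)$ is subadditive. When the sum $s$ of the two arguments is at least $2$, this follows from the first property. When $s<2$, the function $y\mapsto yj(y)+(s-y)j(s-y)$ has second derivative

$$\frac{\gamma s}{y(s-y)}-4\ge\frac{4\gamma}s-4>0.$$

By symmetry, its minimum is $sj(s/2)$, which is at least $sj(s)$ by (4).

Third, $zj'(z)\ge\gamma-z-1/z$ for $z\ne2$. This is an equality for $z<2$, and the right side is negative for $z>2$.

Let $J(x)=\frac1T\sum_{G\in\mathcal P(x)}G\,j(G/x)$. By the second property, $J$ cannot increase when gaps merge. By the third, $xJ'(x)\le Q(x)-\gamma$ between merges. By the first, $j(2)\le J\le Q$. Hence, for any $x'$ with $Q(x')\le\gamma$,

$$\int_{x'}^{x_2}(Q-\gamma)\frac{dx}x\ge J(x_2)-J(x')\ge j(2)-\gamma>-3 .$$

Let $x'$ tend to the infimum of such points. The integrand is positive to the left of this infimum, and it is positive everywhere if there is no such point. ∎

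**Proof of the second part of Theorem 3:** On $(x_0,\infty)$, let $\omega=\min\{g',\delta\}$ and $\Omega=\int\omega(x)\,dx/x$. The weight $\omega$ is nonincreasing and vanishes beyond $\Delta(L)$.

Integration by parts gives $S=\psi(x_0^+)+\int_{x_0}^\infty g'(x)\,dx/x$. The set where $g'>\delta$ is an interval from $x_0$ to some $x^*\ge x_0$. On this interval, $(g'-\delta)/x\le(g'-\psi)/x=\psi'$. Therefore,

$$S-\Omega\le\psi(x_0^+)+\int_{x_0}^{x^*}\psi'(x)\,dx\le\delta. \tag{5}$$

Fix $T$ and a realization of a policy with $\bar a\le\Delta$. Let $\beta=4/\gamma$, and let

$$Q(x)=\frac1T\sum\left(\frac{G^2}{\beta x}+\beta x\right),$$

where the sum is over the level-$g(x)$ gaps. Apply Lemma 4, at scale $\beta x$, on each superlevel set of $\omega$, and integrate over the heights. This gives

$$\int\omega(x)Q(x)\frac{dx}x\ge\gamma\Omega-3\delta. \tag{6}$$

We now take expectations and let $T\to\infty$. By (2),

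$$\limsup_{T\to\infty}\frac1T\,\mathbb E\left[\sum G^2\right]\le2\Delta(g(x))\le2x.$$

Since $a_c\le a_L$, the reverse Fatou lemma applies, and the first term of $Q$ contributes at most $2\Omega/\beta$ to (6). Since $\omega\le g'$, the second term contributes at most $\frac\beta T\int_0^L(N_c+1)\,dc\le\beta(1+L/T)$.

Thus, $\gamma\Omega-3\delta\le2\Omega/\beta+\beta$. This gives $\Omega\le8/\gamma^2+6\delta/\gamma\le4\ln^22+3\delta$, and (5) completes the proof. ∎

## V. Age Proportional to the Processing Time

In this section, we ask how closely one policy can follow the entire single-level curve. Let $\hat K$ be the infimum of the numbers $K$ for which some policy has $\hat a(c)\le Kc$ on $[1,L]$. Define $\bar K$ in the same way for the average age. For $L=1$, these values are $2$ and $3/2$.

The corresponding profile is $\Delta(c)=K\max\{c,1\}$. It is convex, with $S=(1+\ln L)/K$ and $\delta=1/K$. Also, $g(x)=x/K$ for $K<x\le KL$.

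### A. Unlimited Memory

**Theorem 4.** *Let $L\ge4$, $\Lambda=\log_2L-1$, $n=\lceil\log_2L\rceil$ and $H_n=\sum_{k=1}^n1/k$. Then*

$$\Lambda+\ln\Lambda-9\le\hat K\le n+H_n+5, \tag{7}$$

$$\frac{\ln L-3}{4\ln^22}\le\bar K\le\left(1+\frac{\sqrt{1+\ln L}}{2\ln2}\right)^2. \tag{8}$$

*In particular, $\hat K=\log_2L+\ln\ln L+O(1)$.*

The bounds in (8) are Theorems 1 and 3 for this profile. The second term in (7) comes from processing delay. Coarse levels occupy most of the processor, so fine updates take long to finish and must be started more often.

**Proof of the upper bound in (7):** Let $K=n+H_n+5$. For $0\le i\le n$, set

$$\lambda_i=1+\frac1{n+1-i},\qquad c_i=\frac{2^i\lambda_i}{\lambda_0}.$$

Then $c_0=1$ and $c_n\ge L$. On $(c_{i-1},c_i]$, use the period $2^{i-1}K/\lambda_0=Kc_{i-1}/\lambda_{i-1}$, and use the first period on $(0,1]$ as well.

Adding the loads gives $K\rho(c_i)=\lambda_i+\sum_{k=1}^i\lambda_k$. Since $\sum_{k=1}^n\lambda_k=K-5$ and $1\le\lambda_k\le2$, we get $K(1-\rho(c_i))\ge n+3-i$. For $c\ge1$ in the $i$th range, Lemma 2 gives

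$$\hat a(c)\le\frac{Kc}{\lambda_{i-1}}+\frac{Kc}{n+3-i}=Kc .\qquad∎$$

**Proof of the lower bound in (7):** Consider a policy with $\hat a(c)\le Kc$ on $[1,L]$. Let $X=KL/2$. For $K<x\le X$, write $q=\log_2(X/x)$ and define

$$\eta(x)=\frac1{(4+\sqrt q)^2},\qquad h(x)=\frac{(1+\eta(x))x}K,\qquad \Phi(x)=\int_K^x\frac{1+\eta(s)}{s\ln2}\,ds .$$

Set $h=\Phi=0$ for $x\le K$. Direct integration gives $\Phi(X)\ge\Lambda+\ln\Lambda-\ln16-2$. It therefore suffices to show that $K\ge\Phi(X)-4$. We may assume that $K\le\Phi(X)$.

The function $\eta$ is increasing and at most $1/16$. For $x>K$ and $0<y<x$, it follows that

$$\Phi(x)-\Phi(y)\le(1+\eta(x))\log_2(x/y)\le2\log_2(x/y). \tag{9}$$

Let $F(x)=x\Phi(x)/K$. The binary entropy is at most one bit, so $y\log_2\frac xy+(x-y)\log_2\frac x{x-y}\le x$. By (9), $F$ and $h$ satisfy (3).

We prove the following two statements for all intervals $(s,t)$ of length $x\le X$.

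- **A$(x)$:** If $h(x)>0$, some sample $u\in(s,t)$ has $w_u(t+\eta(x)x)\ge h(x)$.
- **B$(x)$:** $\sum_{u\in(s,t)}w_u(t)\ge x(\Phi(x)-4)/K$.

Both are trivial for $x\le K$.

*Statement A for all lengths up to $x/2$ implies B$(x)$.* Cut $(s,t)$, from the left, into pieces of lengths $2^{-k}x$, $k\ge1$. The time between the end of a piece and $t$ equals the length of that piece. By A, the weights $w_u(t)$ satisfy the hypothesis of Lemma 3 in every piece. Using (9), their total is at least

$$\sum_{k\ge1}F(2^{-k}x)\ge\frac xK\sum_{k\ge1}2^{-k}(\Phi(x)-2k)=\frac xK(\Phi(x)-4).$$

*Statement B$(\eta x)$ implies A$(x)$, where $x>K$ and $\eta=\eta(x)$.* Let $v\ge t$ be a sample. By (1), and by B on the interval $(v,v+\eta x)$,

$$w_v(t+\eta x)\le w_v(v+\eta x)\le\frac{\eta x}K\,\bigl[K-\Phi(\eta x)+4\bigr].$$

Since $(4+\sqrt q)^2\ge16\sqrt q$, we have $\Phi(X)-\Phi(x)\le q+\sqrt q/8$. By $K\le\Phi(X)$ and (9), the bracket is at most

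$$q+\frac{\sqrt q}8+4\log_2(4+\sqrt q)+4\le q+2\sqrt q+12<\frac1\eta .$$

Thus, no sample $v\ge t$ reaches level $x/K$ by time $t+\eta x$. However, by (W), some sample in $(s,t+\eta x)$ reaches level $h(x)>x/K$ by that time. This sample must lie in $(s,t)$, which proves A$(x)$.

Induction over the ranges $x\le2^iK$ proves both statements for all $x\le X$. Finally, B$(X)$ and (1) give $K\ge\Phi(X)-4$. ∎

### B. Limited Memory

A sample is *open* if it has been taken and will receive more processing. Let $\hat K_m$ and $\bar K_m$ be the values of $\hat K$ and $\bar K$ over policies with at most $m$ open samples at any time. Policies that handle one sample at a time have $m=1$.

**Theorem 5.** *Let $L\ge2$, $m\ge1$ and $\nu=1/(2^{m+1}-2)$. There is an absolute constant $C$ such that*

$$\max\{1+\ln L,\ L^{1/m}\}\le\hat K_m\le8\max\{1+\ln L,\ L^{1/m}\}, \tag{10}$$

$$\tfrac14L^\nu\le\bar K_m\le CL^\nu\ln L. \tag{11}$$

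Both lower bounds use the fact that a sample $u$ that ever reaches level $c$ is open throughout $(u,u+c)$.

**Proof of (10):** Lemma 1 gives $\hat K_m\ge1+\ln L$. Suppose that $\hat a(c)\le Kc$ on $[1,L]$, and that $u$ reaches a level $c\in(K,L]$. By (W), a later sample $v$ reaches level $c/K$ by time $u+c$. Hence $(v,v+c/K)\subset(u,u+c)$. If $L>K^m$, we can start from $c=L$ and take this step $m$ times, which gives $m+1$ open samples. Thus, $K\ge L^{1/m}$.

For the upper bound, let $K$ be the right side of (10). Let $p(c)$ be the largest power of two strictly below $K\max\{c,1\}/2$. The load is at most $4(1+\ln L)/K\le1/2$. Lemma 2 gives $d(c)\le2c$, and so $\hat a(c)\le Kc$ on $[1,L]$.

Suppose that $u<v$ are open together. Then $v-u<\min\{p(\ell(u)),2\ell(u)\}$. The difference $v-u$ is a multiple of the smaller of $p(\ell(u))$ and $p(\ell(v))$, which must therefore be $p(\ell(v))$. Hence $K\ell(v)/4\le p(\ell(v))<2\ell(u)$, and so $\ell(v)<L^{-1/m}\ell(u)$. All targets lie in $[1,L]$, so at most $m$ samples are open. ∎

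**Proof of the lower bound in (11):** Suppose that $\bar a(c)\le Kc$ on $[1,L]$ and that $M=4K\le L^\nu$. Set $c_0=T$, and set $c_j=LM^{-(2^j-2)}\in[1,L]$ for $1\le j\le m+1$.

We build families $\mathcal I_j$ of $n_j$ disjoint intervals of length $c_j$, starting from $\mathcal I_0=\{(0,T)\}$. For each $I\in\mathcal I_j$, consider the intervals $(v,v+c_{j+1})\subset I$ for which $v\in I$ is a sample that reaches level $c_{j+1}$. Select disjoint ones greedily from the left. The selected intervals form $\mathcal I_{j+1}$. By construction, at least $j$ samples are open throughout each member of $\mathcal I_j$.

The right ends of the selected intervals cut the members of $\mathcal I_j$ into at most $n_j+n_{j+1}$ pieces. Inside a piece, the age at level $c_{j+1}$ is at least the time since the piece began. Otherwise, the greedy rule would have ended the piece earlier. Hence

$$\int_0^Ta_{c_{j+1}}(t)\,dt\ge\frac{(n_jc_j)^2}{2(n_j+n_{j+1})},$$

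where the right side is zero if $n_j=0$. This side is jointly convex in $(n_j,n_{j+1})$. Let $\phi_j=c_j\mathbb E[n_j]/T$, which is at most one. As $T\to\infty$, Jensen's inequality gives

$$\phi_{j+1}\ge\phi_j\left(\frac{\phi_j}{2K}-\frac{c_{j+1}}{c_j}\right)-o(1).$$

We have $\phi_0=1$, $c_1/c_0\to0$, and $c_{j+1}/c_j=M^{-2^j}$ for $j\ge1$. By induction, $\liminf\phi_j\ge M^{-(2^j-1)}$. Thus, $\mathcal I_{m+1}$ is nonempty with positive probability, and the policy exceeds the memory limit. ∎

**Proof of the upper bound in (11):** We may round $L$ up to a power of two. Let $r$ and $b$ be the smallest powers of two with $r\ge1+\log_2L$ and $b\ge L^\nu$. Set $M_j=4rb^{2^j}$.

A *job* of depth $j$ and size $\ell$ takes a sample and processes it for $\ell$ units of time. Whenever its own work $y<\ell$ reaches a positive multiple of $M_j$, it pauses and runs a job of depth $j+1$ to completion. The size of that job is the largest power of two that divides $y/M_j$.

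The policy is a single infinite job of depth $0$. This job takes no sample, idles in place of working, and caps the sizes of its children at $L$. A job of depth $m+1$ would have size less than $L/(M_1\cdots M_m)\le1$. There is no such job, so at most $m$ samples are open.

During its first $y$ units of work, a job of depth $j$ launches children of total size at most $ry/M_j\le y/4$. By induction from the greatest depth, these $y$ units take at most $2y$ units of time. The fraction $\phi_j$ of time spent on work of depth $j$ is at most $\prod_{i<j}(r/M_i)$. Therefore, $M_j\phi_j\le4^{-j}M_0$.

Let $c\in[1,L]$ be a power of two. Cut each job of size at least $c$ into segments, at the points where it launches a child of size at least $c$. At depth $j$, these points are the multiples of $M_jc$. Hence a segment has own work $y\le M_jc$, and it lasts at most $2y$ when its smaller children are included. The segments tile the time axis.

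A level-$c$ gap consists of segments of strictly decreasing depth. Let $y_j$ be the own work of its segment of depth $j$, or zero if there is none. By the Cauchy–Schwarz inequality,

$$G^2\le\sum_j2^{j+1}(2y_j)^2\le c\sum_j2^{j+3}M_jy_j .$$

Each sample of size at least $c$ reaches level $c$ within time $2c$. Summing over the gaps, we obtain

$$\bar a(c)\le2c+c\sum_j2^{j+2}M_j\phi_j\le(2+8M_0)c .$$

Rounding other levels up to powers of two loses at most a factor of $2$. Since $M_0=4rb=O(L^\nu\ln L)$, the proof is complete. ∎

In summary, a loss of $O(\ln L)$ in maximum age requires, and is achieved with, $(1+o(1))\ln L/\ln\ln L$ stored samples. For the average age, the corresponding number is only $(1+o(1))\log_2\ln L$.

## VI. Numerical Results

We give two examples, both obtained by direct calculation.

In the first example, we serve the levels $1$, $16$ and $256$ with the nested periods $4$, $64$ and $512$. The load is $61/64$, and at most three samples are open. We compare this policy with back-to-back processing at level $256$, with intermediate results delivered.

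| Level | LCFS delay | Average age, nested | Average age, back-to-back | Single-level optimum |
|---|---|---|---|---|
| 1 | 1 | 3 | 129 | 1.5 |
| 16 | 20 | 52 | 144 | 24 |
| 256 | 480 | 736 | 384 | 384 |

The nested policy is within a factor of $2.2$ of the single-level optimum at all three levels. Back-to-back processing loses a factor of $86$ at the coarsest level.

In the second example, we serve all levels up to $L=2^{20}$. Theorems 3 and 4 give $20.4\le\hat K\le28.6$ and $5.6\le\bar K\le14.3$. With one open sample, Theorem 5 gives $\hat K_1\ge2^{20}$ and $\bar K_1\ge256$.

## VII. Conclusions and Discussion

In this paper, we studied the ages that one processor can guarantee at all distortion levels together. A Kraft-type integral decides feasibility up to a constant factor. As $\delta\to0$, we obtained exact thresholds for convex profiles under both metrics, and an exact criterion for all profiles under the maximum age. Following the whole single-level curve costs a logarithmic factor with unlimited memory, and a power of $L$ with any fixed memory.

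The converses in Lemma 1 and Theorems 2–4 use only (1) and the facts that $w_u(t)$ is nondecreasing and vanishes for $t\le u$. They therefore also apply to coding. Suppose that independent samples $X_u$, taken at times fixed in advance, are encoded causally over a link that conveys at most $t-s$ nats during $(s,t]$. Let $Y^t$ be the output up to time $t$, and let $w_u(t)=I(X_u;Y^t)$. Independence and causality give

$$\sum_{u\in[s,t]}w_u(t)\le I\bigl(\{X_u\}_{u\in[s,t]};Y^t\mid Y^s\bigr)\le t-s .$$

Reproducing $X_u$ with expected distortion $D$ requires $w_u(t)\ge R(D)$, where $R$ is the rate–distortion function. Thus, Gaussian samples can be successively refined with no loss in rate [17], yet every such code suffers the logarithmic loss in age, even if it mixes samples.

Our results depend on the assumption that samples do not share work. They do not cover warm starts, or sliding-window averaging of sensor readings.

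Three gaps remain within the model. First, the best sufficient constants for $S$ that hold for all $\delta$ lie in $[0.346,\,1/2]$ for the maximum age and in $[0.640,\,2/3]$ for the average age, where the upper ends come from a single level. Second, for nonconvex profiles and small $\delta$, the average-age threshold is determined only between $4\ln^22\approx1.922$ and $2$. Third, the two bounds in (11) differ by a factor of order $\ln L$.
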